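# Tight Bounds on Stable and Monotone Prices for Positive SDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Width-independent solvers for packing LPs give each variable a price, usually a partial derivative of an exponential potential. Many of their analyses rest on two facts: a small relative change of the solution changes every price by a small relative amount, and raising the solution lowers no price. Allen-Zhu, Lee and Orecchia pointed out that both facts fail for the matrix exponential, and built their positive SDP solver on an averaged substitute.

We ask whether some other way of assigning prices restores the two facts, and we determine the cost up to constant factors. For $m\times m$ matrices and accuracy $\varepsilon$, the best Lipschitz constant of the logarithms of the prices is $\Theta(\sqrt m/\varepsilon)$, against $O(\log m/\varepsilon)$ for LPs. If the prices must also be monotone, it is $\Theta(m/\varepsilon)$. These are the two ends of a tight trade-off. If only the $r$-th moment of the change is controlled, the answer is $\Theta_r(m^{1/2-1/r}/\varepsilon)$ for every $r>2$. Averaging therefore gives a logarithmic bound up to the second moment and no further.

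The lower bounds use at most $4m$ matrices of rank one. They apply to prices that are tailored to the instance and need not come from a potential. On polynomial-size instances, a polynomial lower bound persists even when the prices may be wrong by a polylogarithmic factor.

# 1 Introduction

Many fast packing algorithms are price mechanisms. They maintain a solution, derive from it a price for each variable, and then raise the cheap variables and lower the expensive ones. The length of a safe step depends on how the prices react. We study how mild this reaction can be made when the packing constraint is semidefinite.

**Positive SDP.** An instance consists of nonzero $m\times m$ PSD matrices $A_1,\dots,A_n$. For $x\ge0$, write $X(x)=\sum_i x_iA_i$ and $N(x)=\|X(x)\|$, where $\|\cdot\|$ is the spectral norm. Write $A\bullet B=\operatorname{Tr}(AB)$. For an objective $c\ge 0$, the packing and covering SDPs have the common value

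$$\mathsf{OPT}(c)=\max_{y\ge0}\{c^Ty: N(y)\le1\}=\min_{Y\succeq0}\{\operatorname{Tr}Y: A_i\bullet Y\ge c_i\ \ \forall i\}.$$

Diagonal instances are the positive LPs. We work on the shell $\mathcal S=\{x>0: \frac12\le N(x)\le2\}$, with the distance $\operatorname{dist}(x,x')=\max_i|\log(x_i/x_i')|$. The corresponding directional derivative is $\partial_h=\sum_j h_jx_j\,\partial/\partial x_j$.

**Price Rules.** A *price rule* for an instance is any map $P:\mathcal S\to\mathbb R^n_{>0}$. It has *distortion* $D$ if

$$N(x)\cdot\mathsf{OPT}(P(x))\le D\cdot P(x)^Tx\qquad\text{for all }x\in\mathcal S. \tag{1.1}$$

That is, $x/N(x)$ is a $D$-approximate packing solution for the objective $P(x)$. The rule is *$\varepsilon$-accurate* if it has distortion $1/(1-\varepsilon)$.

This covers the usual potentials. If $F$ is convex and $N\le F\le N+\varepsilon/2$ on the orthant, then $\nabla F(x)^Ty\le N(y)$ and $\nabla F(x)^Tx\ge N(x)-\varepsilon/2$. So $\nabla F$, when positive, is $\varepsilon$-accurate, and it stays so after multiplication by any positive scalar function.

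**Definition 1.1.** Let $P$ be a price rule.

- $P$ is *$L$-stable* if $P(x')\le e^{L\operatorname{dist}(x,x')}P(x)$ for all $x,x'\in\mathcal S$.
- $P$ has *fall rate $\ell$* if $P(x')\ge e^{-\ell\operatorname{dist}(x,x')}P(x)$ for all $x\le x'$ in $\mathcal S$. If $\ell=0$, it is *monotone*.
- $P$ is *$(r,L)$-stable* if it is $C^1$ and $\sum_i\pi_i|\partial_h\log P_i|^r\le L^r$ for all $h\in[-1,1]^n$, at every interior point of $\mathcal S$. Here $\pi_i=x_iP_i(x)/x^TP(x)$.

**History.** For LPs, the rule $P_i=A_i\bullet e^{X/\mu}$ with $\mu=\varepsilon/(2\log m)$ is $\varepsilon$-accurate, monotone and $(2/\mu)$-stable. Young's solver [18] relies on its monotonicity, and the solver of Allen-Zhu and Orecchia [4] relies on its stability.

Section 2 of Allen-Zhu, Lee and Orecchia [2] records that the matrix versions of both properties are false, and that this invalidated two earlier analyses. Their replacement (Lemma 2.3 there) controls one weighted sum of the prices. Combined with Cauchy–Schwarz for the Hessian, it says that the exponential rule is $(1,O(1/\mu))$-stable. Later solvers [11, 15] also work around the false inequalities, and the same obstacle appears in online SDPs [8, 14]. This leaves a question that, to our knowledge, has not been asked:

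> *Do the two inequalities fail because of the matrix exponential, or because of positive SDPs themselves?*

Several related results are known. Löwner's theorem describes the potentials $\operatorname{Tr}f(X)$ with a monotone matrix gradient, and [8] optimizes over that class. It says nothing about other potentials, or about rules adapted to a given finite instance. For the maximum of $m$ numbers, Epasto et al. [9] show that the exponential has optimal multiplicative stability. For additive smoothness, the known lower bound for the maximum eigenvalue is logarithmic [17].

The closest work is by Kesselheim, Molinaro and Singla, who approximate monotone norms by functions with stable gradients [12] or monotone gradients [13]. They exhibit a monotone norm on $\mathbb R^n$ whose $\alpha$-approximations by $p$-supermodular norms require $\alpha p=\Omega(\sqrt n)$ [13, Lemma 1.11].

| Problem | Requirement on $\varepsilon$-accurate prices | Best $L$ | Source |
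|---|---|---|---|
| LP | stable and monotone | $O(\log m/\varepsilon)$ | standard |
| SDP | $(1,L)$-stable | $O(\log(nm/\varepsilon)/\varepsilon)$ | [2] |
| SDP | $(r,L)$-stable, $2<r<\infty$ | $\Theta_r(m^{1/2-1/r}/\varepsilon)$ | **this paper** |
| SDP | stable | $\Theta(\sqrt m/\varepsilon)$ | **this paper** |
| SDP | stable with fall rate $\ell$ | $\Theta\big(\frac1\varepsilon(\sqrt m+\frac m{1+\varepsilon\ell})\big)$ | **this paper** |
| SDP | stable and monotone | $\Theta(m/\varepsilon)$ | **this paper** |

Table 1: Worst-case stability constants over instances of dimension $m$.

**This Paper.** The failure is intrinsic, and Table 1 gives its size. Restoring the first inequality costs $\sqrt m$, and restoring both costs $m$. In between, for $1\le\varepsilon\ell\le\sqrt m$, the optimal rates satisfy $L\cdot\ell=\Theta(m/\varepsilon^2)$. The averaging in [2] can be strengthened to the second moment, but every higher moment costs a power of $m$.

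Coarse prices do not escape. For each fixed $k$, distortion $o(\log^km)$ forces $L=\widetilde\Omega(m^{1/(2k)})$ on polynomial-size instances. We also obtain an explicit norm whose $(1+\varepsilon)$-approximations by $p$-supermodular norms require $p=\Omega(n/\varepsilon)$. For approximation factors near one, this raises the bound of [13] from $\sqrt n$ to the optimal order $n$.

**Our Techniques.**

THE UPPER BOUNDS. We use powers of the resolvent, $(\nu I-\beta X)^{-q}$. These come from the barrier method of Batson, Spielman and Srivastava [5] and the $\ell_{1-1/q}$ regularizers of Allen-Zhu, Liao and Orecchia [3]. We show that each of the exponents $q=1$ and $q\ge2$ is optimal for a requirement in Table 1. The value $q=1$ gives monotonicity, $q=2$ gives stability, and $q>2$ gives the moment with $1/r+1/q=1/2$. The last case needs a matrix inequality that we prove by complex interpolation.

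THE LOWER BOUNDS. Our instance has two groups of variables, attached to two bases that differ by a Hadamard transform. Accuracy forces the prices of the second group to reveal the Hadamard transform of the values of the first. A Hadamard coefficient can be changed by a constant by moving each input by only $1/\sqrt m$, so these prices must be sensitive.

The instance is inspired by Aaronson's Forrelation problem [1] and its analysis by Raz and Tal [16]. We turn correlation into sensitivity by integrating by parts, as in fingerprinting arguments for differential privacy [7]. Using Hadamard blocks of variable size then yields the whole trade-off.

**Conclusion.** No choice of potential lets one reuse the coordinatewise LP arguments for positive SDPs with polylogarithmic parameters. Our lower bounds concern prices that are functions of the current solution. They do not bound the iteration count of arbitrary algorithms.

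We also leave the best trade-off at large distortion open. The rule $A_i\bullet X(x)$ is $1$-stable with distortion $\sqrt m$. For polylogarithmic $L$, our lower bound on the distortion is superpolylogarithmic but only $m^{o(1)}$.

## 1.1 Roadmap

Section 2 proves the matrix inequality. Section 3 defines our rules, states the theorems and proves the upper bounds. Section 4 builds the hard instance. Sections 5 and 6 prove the lower bounds for accurate and for coarse prices.

# 2 A True Inequality for Higher Moments

We use Hirschman's form of the three-lines theorem.

**Proposition 2.1** ([10]). *For $\theta\in(0,1)$ there are probability measures $\mu_0,\mu_1$ on $\mathbb R$ with the following property. If $f$ is a matrix-valued function that is holomorphic and bounded on the strip $0\le\operatorname{Re}z\le1$, then*

$$\log\|f(\theta)\|_F\le(1-\theta)\int\log\|f(\mathrm it)\|_F\,d\mu_0(t)+\theta\int\log\|f(1+\mathrm it)\|_F\,d\mu_1(t).$$

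The matrix case follows from the scalar case by pairing $f$ with a matrix of unit Frobenius norm.

**Lemma 2.2** (Moment Inequality). *Let $q,r>2$ satisfy $1/q+1/r=1/2$. Let $R\succ0$ be such that $W=R^{-q}$ has trace one. For symmetric $E$, put $\dot W=\frac d{dt}(R+tE)^{-q}|_{t=0}$. If $M_1,\dots,M_n$ are nonzero PSD matrices with $\sum_iM_i\preceq I$, then*

$$\sum_i(M_i\bullet W)\left|\frac{M_i\bullet\dot W}{M_i\bullet W}\right|^r\le\big(\sqrt2\,q\,\|E\|\big)^r .$$

*Proof.* Let $S=R^{-q/2}$, let $\dot S$ be its derivative in direction $E$, and put $G=\dot SR$.

We first bound $\|G\|_F$. Work in an eigenbasis of $R$, with eigenvalues $\rho_j$. Then $\dot S_{jk}=-\Lambda_{jk}E_{jk}$, where $\Lambda_{jk}=(\rho_j^{-q/2}-\rho_k^{-q/2})/(\rho_k-\rho_j)$, extended by continuity. If $t=\rho_j/\rho_k\le1$, then

$$\Lambda_{jk}\rho_k=\rho_j^{-q/2}\,\frac{1-t^{q/2}}{1-t}\le\frac q2\,S_{jj}.$$

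Since $\Lambda$ is symmetric, $|G_{jk}|\le\frac q2\max(S_{jj},S_{kk})|E_{jk}|$ for all $j,k$. Now $\sum_jS_{jj}^2=1$, and each row of $E$ has length at most $\|E\|$. Hence $\|G\|_F^2\le\frac{q^2}2\|E\|^2$.

Next put $\theta=2/q$, so that $\dot S=GS^\theta$, $(1-\theta)r=2$ and $\theta r=r-2$. Let $Q_i=M_i^{1/2}$ and $b_i=\|SQ_i\|_F$, so that $b_i^2=M_i\bullet W$. From $\dot W=S\dot S+\dot SS$ we get

$$|M_i\bullet\dot W|\le2b_i\|GS^\theta Q_i\|_F.$$

Apply Proposition 2.1 to $f(z)=GS^zQ_i$. The matrix $S^{\mathrm it}$ is unitary, so $\|f(1+\mathrm it)\|_F\le\|G\|_Fb_i$. With Jensen's inequality,

$$\|GS^\theta Q_i\|_F^r\le(\|G\|_Fb_i)^{r-2}\int\|GS^{\mathrm it}Q_i\|_F^2\,d\mu_0(t).$$

Finally, $\sum_i\|GS^{\mathrm it}Q_i\|_F^2\le\|G\|_F^2$ because $\sum_iM_i\preceq I$. So the sum in the lemma is at most $(2\|G\|_F)^r$. ∎

# 3 Our Price Rules

All our rules are scalar multiples of the following one.

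---

**Algorithm 1** `ResolventPrices`$(x,\varepsilon,q)$

**Input:** $x\in\mathcal S$, $\varepsilon\in(0,1/2]$ and $q\ge1$.

1. $\beta\leftarrow2m^{1/q}/\varepsilon$.
2. Find the unique $\nu>\beta N(x)$ with $\operatorname{Tr}(\nu I-\beta X(x))^{-q}=1$.
3. $R\leftarrow\nu I-\beta X(x)$.
4. **return** $P_i=A_i\bullet R^{-q}$ for $i\in[n]$.

---

In the next two theorems, $m\ge512$ and $\varepsilon\le\varepsilon_0$, where $\varepsilon_0>0$ is an absolute constant. "Optimal" refers to the worst case over instances of dimension $m$. Both lower bounds are witnessed by instances with at most $4m$ matrices of rank one.

> **Theorem 3.1** (Stability and Monotonicity). *For every $\ell\ge0$, the optimal $L$ for $\varepsilon$-accurate, $L$-stable rules with fall rate $\ell$ is*
> $$\Theta\Big(\frac1\varepsilon\Big(\sqrt m+\frac m{1+\varepsilon\ell}\Big)\Big).$$
> *Without a requirement on the fall rate, it is $\Theta(\sqrt m/\varepsilon)$.*

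> **Theorem 3.2** (Moments). *Let $2<r<\infty$ and $1/q=1/2-1/r$. The optimal $L$ for $\varepsilon$-accurate, $(r,L)$-stable rules lies between $\Omega(m^{1/q}/\varepsilon)$ and $16q\,m^{1/q}/\varepsilon$. For $1\le r\le2$, it is $O(\log m/\varepsilon)$.*

> **Theorem 3.3** (Coarse Prices). *For all sufficiently large $d$ and all integers $1\le k\le d^{1/4}$, there is an instance of dimension $m=d^k$, with $m^5$ matrices of rank one, that has the following property. Every $L$-stable rule with $L\le\sqrt d/(640k\log^{3/2}d)$ has distortion at least $\frac1{16}(\frac14\log d)^k$.*

A monotone norm $\widetilde N$ is *$p$-supermodular* [13] if $\widetilde N^p$ has increasing marginal gains on the orthant.

**Corollary 3.4.** *For infinitely many $n$ there is an explicit monotone norm $N$ on $\mathbb R^n$ such that, for $\varepsilon\le\varepsilon_0/2$, every $p$-supermodular norm $\widetilde N$ with $N\le\widetilde N\le(1+\varepsilon)N$ has $p=\Omega(n/\varepsilon)$.*

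*Proof.* Use the instance of Theorem 3.1 for $\ell=0$, which for large $m$ does not depend on $\varepsilon$. By [13, Lemma B.1], we may assume that $\widetilde N$ is smooth, at the cost of doubling $\varepsilon$. Then $P=\nabla\widetilde N^p$ is positive, monotone and $2\varepsilon$-accurate. It is homogeneous of degree $p-1$, so $x'\le e^\tau x$ implies $P(x')\le e^{(p-1)\tau}P(x)$. Thus $P$ is $(p-1)$-stable, and Theorem 3.1 applies. ∎

For fixed $\varepsilon$, the order $n$ is optimal. Any monotone norm is approximated by a maximum of $e^{O(n)}$ nonnegative linear forms, and hence by their $\ell_p$ norm with $p=O(n)$.

## 3.1 The Upper Bounds

**Accuracy.** Since $\operatorname{Tr}R^{-q}=1$, we have $R\succeq I$ and $\mathsf{OPT}(P)\le1$. Hölder's inequality gives $\operatorname{Tr}R^{1-q}\le m^{1/q}$. Hence

$$P^Tx=\frac{\nu-\operatorname{Tr}R^{1-q}}\beta\ge N(x)-\frac\varepsilon2\ge(1-\varepsilon)N(x).$$

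So every positive scalar multiple of Algorithm 1 is $\varepsilon$-accurate.

**Derivatives.** Let $X$ move with velocity $\dot X$, and put $B=\beta\dot X$. Then

$$\dot R=\dot\nu I-B,\qquad\dot\nu=\frac{R^{-q-1}\bullet B}{\operatorname{Tr}R^{-q-1}}.$$

In particular $|\dot\nu|\le\|B\|$, and $\dot\nu\ge0$ if $B\succeq0$.

For a rule $P_i=A_i\bullet W$, the derivative of $\log P_i$ lies between the extreme eigenvalues of $\Gamma=W^{-1/2}\dot WW^{-1/2}$. We will integrate bounds on $\Gamma$ along the segment from $X(x)$ to $X(x')$. The inequality $|x_i-x_i'|\le\operatorname{dist}(x,x')(x_i+x'_i)/2$ shows that this segment has spectral length at most $2\operatorname{dist}(x,x')$.

*Proof of the upper bound in Theorem 3.1.* First take $q=1$ and $W=e^\nu R^{-1}$. Then

$$\Gamma=\dot\nu(I-R^{-1})+R^{-1/2}BR^{-1/2}.$$

So $\|\Gamma\|\le\|B\|$, and $\Gamma\succeq0$ if $B\succeq0$. This rule is monotone and $(4m/\varepsilon)$-stable, which settles the case $\varepsilon\ell\le1$.

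Next take $q=2$ and a parameter $K>0$. Let $\phi=\nu+\operatorname{Tr}R^{-1}$ and $W=e^{2\nu+K\phi}R^{-2}$. Then $\dot\phi=R^{-2}\bullet B$, and

$$\Gamma=BR^{-1}+R^{-1}B+2\dot\nu(I-R^{-1})+K\dot\phi I.$$

Hence $\|\Gamma\|\le(K+4)\|B\|$. If $B\succeq0$, expanding $(I+KR^{-1})B(I+KR^{-1})\succeq0$ gives

$$BR^{-1}+R^{-1}B\succeq-\frac BK-KR^{-1}BR^{-1}\succeq-\frac{\|B\|}KI-K\dot\phi I .$$

The last step uses that the PSD matrix $R^{-1}BR^{-1}$ has trace $\dot\phi$. Therefore $\Gamma\succeq-\frac{\|B\|}KI$.

This rule is $4(K+4)\sqrt m/\varepsilon$-stable and has fall rate $4\sqrt m/(K\varepsilon)$. Choosing $K=4\sqrt m/(\varepsilon\ell)$ gives $L=16m/(\varepsilon^2\ell)+16\sqrt m/\varepsilon$, which settles the case $\varepsilon\ell\ge1$. ∎

*Proof of the upper bound in Theorem 3.2.* Use Algorithm 1 unscaled. For $h\in[-1,1]^n$ we have $\|\partial_hX\|\le2$, so $\|\dot R\|\le4\beta$. Apply Lemma 2.2 with $E=\dot R$ and $M_i=x_iA_i/N(x)$. By the accuracy calculation, $\pi_i\le2M_i\bullet R^{-q}$. Thus $L\le2^{1/r}\cdot\sqrt2q\cdot4\beta\le16q\,m^{1/q}/\varepsilon$.

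For $r\le2$, take $q=\log m$ and use that $L_r(\pi)$ norms increase with $r$. ∎

# 4 The Hard Instance

Let $d$ be the largest power of two below $m$, so $d\ge m/2\ge256$. We work in the span of orthonormal vectors $e_0,\dots,e_d$, padding with zeros if necessary.

Fix a power of two $k\le d$, and split $[d]$ into blocks of size $k$. Put a normalized Hadamard basis on each block. This gives an orthonormal basis $u_1,\dots,u_d$ of $\operatorname{span}(e_1,\dots,e_d)$, where $u_j$ has entries $\pm1/\sqrt k$ on the block of $j$ and zeros elsewhere.

**Definition 4.1.** The instance consists of $2d$ *signal* matrices and $2d$ *test* matrices:

$$A_j^\pm=\tfrac14\Big(\tfrac{e_0}{\sqrt d}\pm e_j\Big)\Big(\tfrac{e_0}{\sqrt d}\pm e_j\Big)^T,\qquad T_j^\pm=\tfrac14\Big(\tfrac{e_0}{\sqrt d}\pm u_j\Big)\Big(\tfrac{e_0}{\sqrt d}\pm u_j\Big)^T .$$

These $4d$ matrices sum to $I$.

Let $\kappa=17000^4$ and $\eta=\kappa\varepsilon$, and assume $\eta\le1/4$. Draw $s\in[-1,1]^d$ uniformly. For each block $J$, draw $\sigma_J\in[-\varepsilon,\varepsilon]$ uniformly and independently. Define the random point $x(s,\sigma)$ by giving

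- weight $(1\pm\eta s_j)e^{\sigma_J}$ to $A_j^\pm$, for $j\in J$;
- weight $1$ to every test.

All weights lie in $[0.7,1.3]$, so $x(s,\sigma)$ is in the interior of $\mathcal S$. Put $z_j=u_j^Ts$, $\rho=\|s\|_2/\sqrt d\le1$ and $y_j=z_j/\rho$.

**Proposition 4.2.** *For $s\ne0$, the two largest eigenvalues of $X(x(s,0))$ differ by $\eta\rho/2$. Its unit top eigenvector $v$ satisfies $v^TT_j^\pm v=(1\pm y_j)^2/(8d)$.*

*Proof.* The matrix equals $I+\frac\eta{2\sqrt d}(e_0s^T+se_0^T)$. Its eigenvalues are $1\pm\eta\rho/2$ and $1$, and $v=(e_0+s/\|s\|_2)/\sqrt2$. ∎

# 5 Lower Bound Analysis for Accurate Prices

Fix an $\varepsilon$-accurate rule $P$ for this instance. We may assume that $P$ is $C^1$ near the points $x(s,\sigma)$. Indeed, a stable rule can be convolved, in logarithmic coordinates, with a smooth density of tiny support. This preserves $L$ and $\ell$ and at most doubles $\varepsilon$, which affects only constants.

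Write $Z=\sum_iP_i$ and $p_i=P_i/Z$. The analysis has three steps.

**Step I: Rigidity.** When there is a spectral gap, accurate prices are determined on average. The proof is in Appendix A.

> **Lemma 5.1** (Rigidity). *Suppose $\sum_iA_i=I$ and $x\in[\frac12,2]^n$. Let $X(x)$ have unit top eigenvector $v$, and let its two largest eigenvalues differ by $g>0$. If $c>0$ and $c^Tx\ge(1-\delta)N(x)\mathsf{OPT}(c)$ with $\delta\le1$, then*
> $$\sum_i\Big|\frac{c_i}{\mathbb 1^Tc}-v^TA_iv\Big|\le15\sqrt{\delta/g}.$$

**Step II: Correlation.** A few prices could be very large, so we pass them through the bounded function $\psi(t)=t/(1+t)$. If $i$ is the index of $T_j^\pm$, let $F_j^\pm=\psi(8d\,p_i)$. Lemma 5.1 and Proposition 4.2 force these quantities to correlate with the Hadamard coefficients of $s$. The calculation is also in Appendix A.

**Lemma 5.2** (Correlation). *At the random point $x(s,\sigma)$,*

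$$\frac1d\sum_j\mathbf E\big[z_j(F_j^+-F_j^-)\big]\ge c_0:=\frac1{680}.$$

**Step III: Integration by Parts.** Let $\omega=\eta/\sqrt k$.

**Lemma 5.3** (Sensitivity). *There are directions $h^{(j)}=h^{(j)}(s)$, supported on the signal variables of the block of $j$, such that $\|h^{(j)}\|_\infty\le\omega$ and*

$$\frac1d\sum_{j,\pm}\mathbf E\big|\partial_{h^{(j)}}F_j^\pm\big|\ge c_0 .$$

*Proof.* Since $s_t$ is uniform on $[-1,1]$, every $C^1$ function $F$ satisfies $\mathbf E[s_tF]=\mathbf E\big[\frac{1-s_t^2}2\,\frac{\partial F}{\partial s_t}\big]$. Multiply by $u_{jt}$ and sum over $t$. This gives $\mathbf E[z_jF]=\mathbf E[\partial_{h^{(j)}}F]$, where the entry of $h^{(j)}$ at $A_t^\pm$ is

$$\pm\,\frac{\eta\,u_{jt}(1-s_t^2)}{2(1\pm\eta s_t)}.$$

These entries have the claimed size and support. Now apply Lemma 5.2. ∎

**Putting the Steps Together.** It remains to bound the left side of Lemma 5.3 from above, using each hypothesis on $P$.

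*Proof of the lower bound in Theorem 3.2.* Take $k=d$. Fix $j$ and let $\xi_i=\partial_{h^{(j)}}\log P_i$. The weights lie in $[0.7,1.3]$, so $p_i\le2\pi_i$. Therefore $\big(\sum_ip_i|\xi_i|^r\big)^{1/r}\le2L\omega$, and

$$|\partial_{h^{(j)}}p_i|=p_i\Big|\xi_i-\sum_tp_t\xi_t\Big|\le4L\omega\,p_i^{1-1/r}.$$

The function $\psi$ is $1$-Lipschitz. Lemma 5.3 and Hölder's inequality now give

$$c_0\le32L\omega\cdot\mathbf E\sum_{\text{tests }i}p_i^{1-1/r}\le32L\cdot\frac{\kappa\varepsilon}{\sqrt d}\cdot(2d)^{1/r}.$$

Thus $L=\Omega(m^{1/2-1/r}/\varepsilon)$, with a constant that does not depend on $r$. ∎

*Proof of the lower bound in Theorem 3.1.* An $L$-stable $C^1$ rule is $(r,L)$-stable for every $r$. Letting $r\to\infty$ above gives $L=\Omega(\sqrt m/\varepsilon)$.

Now suppose also that $P$ has fall rate $\ell$, and let $k$ be arbitrary. For $h\ge0$, both $G=\log P_i$ and $G=\log Z$ satisfy $\partial_hG\ge-\ell\|h\|_\infty$.

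Fix $j$ and its block $J$, and put $h=h^{(j)}$. Let $\mathbb 1_J$ indicate the signal variables of $J$, and write $\partial_J=\partial_{\mathbb 1_J}=\partial/\partial\sigma_J$. The two directions $\omega\mathbb 1_J\pm h$ are nonnegative and bounded by $2\omega$. Hence, for both choices of $G$,

$$|\partial_hG|\le\omega(\partial_JG+2\ell).$$

Add these two inequalities and use $\log P_i=\log p_i+\log Z$:

$$|\partial_h\log p_i|\le\omega\big(\partial_J\log p_i+2(\partial_J\log Z+2\ell)\big).$$

Let $i$ be the index of $T_j^\pm$, and multiply by $t\psi'(t)\in[0,\frac14]$ at $t=8dp_i$. Since $\partial_J\log Z+2\ell\ge0$, we obtain

$$|\partial_hF_j^\pm|\le\omega\Big(\partial_JF_j^\pm+\tfrac12\,\partial_J\log Z+\ell\Big). \tag{5.1}$$

We have $0\le F_j^\pm\le1$, and $\sigma_J$ is uniform on an interval of length $2\varepsilon$. So $\mathbf E[\partial_JF_j^\pm]\le1/(2\varepsilon)$. The blocks are disjoint, so stability gives $\sum_J\partial_J\log Z\le L$. Substituting (5.1) into Lemma 5.3 yields

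$$c_0\le\frac\kappa{\sqrt k}\Big(1+2\varepsilon\ell+\frac kd\,\varepsilon L\Big). \tag{5.2}$$

Choose the smallest power of two $k$ with $\sqrt k\ge2\kappa(1+2\varepsilon\ell)/c_0$. If $k\le d$, then (5.2) gives

$$L\ge\frac{c_0\,d}{2\kappa\varepsilon\sqrt k}=\Omega\Big(\frac m{\varepsilon(1+\varepsilon\ell)}\Big).$$

If $k>d$, then $m/(1+\varepsilon\ell)=O(\sqrt m)$, and the first bound already suffices. ∎

# 6 Lower Bound Analysis for Coarse Prices

Lemma 5.1 is of no use at large distortion. Instead we mix variables that carry a planted direction with variables that carry only noise. A stable rule cannot tell the two kinds apart, so it overprices the noise.

Let $m=d^k$, $n=m^5$ and $\lambda=\sqrt{\log m}$. Given sign vectors $w_i=(w_{i,1},\dots,w_{i,k})\in(\{\pm1\}^d)^k$, define

$$a_i=w_{i,1}\otimes\cdots\otimes w_{i,k},\qquad A_i=a_ia_i^T,\qquad b_i=w_i/\sqrt{kd}.$$

Independently draw a standard Gaussian vector $\gamma\in\mathbb R^{kd}$, standard Gaussians $g_i$, and fair bits $\chi_i$. Put $z_i=b_i^T\gamma$, and

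$$x_i=\begin{cases}e^{\lambda z_i}&\text{if }\chi_i=1,\\ e^{\lambda g_i}&\text{if }\chi_i=0,\end{cases}\qquad\qquad y_i=(1-\chi_i)x_i.$$

Thus $y$ is the noise part of $x$. Appendix B proves the following.

**Lemma 6.1.** *For large $d$ and $k\le d^{1/4}$, the $w_i$ can be fixed so that $|b_i^Tb_j|\le\delta:=5\sqrt{\log d/d}$ for all $i\ne j$, and so that the following event $\mathcal E$ has probability at least $0.99$:*

$$\max_i\max(|z_i|,|g_i|)\le4\lambda\qquad\text{and}\qquad N(x)\ge\tfrac14\big(\tfrac14\log d\big)^kN(y).$$

*Proof of Theorem 3.3.* Evaluate the rule at $x/N(x)$, and write $P$ for its value. Let $\pi_i=x_iP_i/x^TP$, and let $\Pi=\sum_{i:\chi_i=0}\pi_i$ be the share of the noise. If $x$ moves by distance $\tau$, then $x/N(x)$ moves by at most $2\tau$. So each $\pi_i$ changes by a factor of at most $e^{(4L+2)\tau}$.

For each $i$, let $\Theta_i$ exchange $z_i$ with $g_i$ and flip $\chi_i$:

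$$\gamma\mapsto\gamma+(g_i-z_i)b_i,\qquad g_i\mapsto z_i,\qquad\chi_i\mapsto1-\chi_i .$$

This map acts on $(\gamma,g_i)$ as an orthogonal reflection, so it preserves the distribution. It leaves $x_i$ unchanged. On $\mathcal E$, it changes every other $\log x_j$ by at most

$$\tau=8\lambda^2\delta=\frac{40k\log^{3/2}d}{\sqrt d}.$$

Our assumptions give $(4L+2)\tau\le\frac12$ for large $d$. Hence $\pi_i\circ\Theta_i\ge\pi_i/2$ on $\mathcal E$, and

$$\mathbf E[\Pi]=\sum_i\mathbf E\big[(\pi_i\circ\Theta_i)\,\mathbb 1_{\chi_i=1}\big]\ge\tfrac12\,\mathbf E\big[(1-\Pi)\mathbb 1_{\mathcal E}\big]\ge\tfrac12\big(0.99-\mathbf E[\Pi]\big).$$

So $\mathbf E[\Pi]\ge0.33$, and some outcome in $\mathcal E$ has $\Pi\ge\frac14$. At that outcome, $y/N(y)$ is a feasible packing solution, so $\mathsf{OPT}(P)\ge\Pi\cdot P^Tx/N(y)$. By (1.1), the distortion is at least

$$\Pi\cdot\frac{N(x)}{N(y)}\ge\frac1{16}\Big(\frac14\log d\Big)^k.\qquad∎$$

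# Appendix

## A Missing Proofs for Section 5

*Proof of Lemma 5.1.* Scale $c$ so that $\mathsf{OPT}(c)=1$, and let $Y$ be an optimal covering solution. Put

$$\theta=1-v^TYv,\qquad\zeta=\sum_i(A_i\bullet Y-c_i)=1-\mathbb 1^Tc.$$

Each term of $\zeta$ is nonnegative and each $x_i\ge\frac12$, so

$$(1-\delta)N(x)\le c^Tx\le X(x)\bullet Y-\zeta/2\le N(x)-g\theta-\zeta/2.$$

Since $N(x)\le2$, we get $\theta\le2\delta/g$ and $\zeta\le4\delta$.

For a unit vector $w$, the trace norm of $ww^T-vv^T$ is $2\sqrt{1-(w^Tv)^2}$. Diagonalizing $Y$ and using concavity, the trace norm of $Y-vv^T$ is at most $2\sqrt\theta$. Because $\sum_iA_i=I$, it follows that $\sum_i|A_i\bullet Y-v^TA_iv|\le2\sqrt\theta$.

Replacing $A_i\bullet Y$ by $c_i$ costs $\zeta$, and normalizing $c$ costs another $\zeta$. The total is at most $2\sqrt{2\delta/g}+8\delta$. Since $g\le2$ and $\delta\le1$, this is at most $15\sqrt{\delta/g}$. ∎

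*Proof of Lemma 5.2.* The points $x(s,\sigma)$ and $x(s,0)$ are at distance at most $\varepsilon$. So $c=P(x(s,\sigma))$ satisfies the hypothesis of Lemma 5.1 at $x(s,0)$, with $\delta=3\varepsilon$ and $g=\eta\rho/2$. Note that

$$\psi\big((1+y)^2\big)-\psi\big((1-y)^2\big)=\frac{4y}{4+y^4}.$$

Accordingly, write $F_j^+-F_j^-=\frac{4y_j}{4+y_j^4}+\Delta_j$.

**The error term.** We have $|\Delta_j|\le2$. Lemma 5.1 and Proposition 4.2 give

$$\frac1d\sum_j|\Delta_j|\le8\cdot15\sqrt{\frac{6\varepsilon}{\eta\rho}}\le\frac{300}{\sqrt{\kappa\rho}}.$$

Also $\frac1d\sum_jz_j^2=\rho^2$. By Cauchy–Schwarz,

$$\frac1d\Big|\sum_jz_j\Delta_j\Big|\le\rho\Big(\frac{600}{\sqrt{\kappa\rho}}\Big)^{1/2}\le25\kappa^{-1/4}=\frac1{680}.$$

**The main term.** This is $z_j\cdot\frac{4y_j}{4+y_j^4}=\rho\cdot\frac{4y_j^2}{4+y_j^4}$, which is always nonnegative. If $\rho\ge\frac12$ and $\frac14\le|z_j|\le2$, then $\frac14\le|y_j|\le4$, and the main term is at least $\frac1{34}$.

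We have $\mathbf Ez_j^2=\frac13$ and $\mathbf Ez_j^4\le\frac13$. The variable $\rho^2$ has mean $\frac13$ and variance $\frac4{45d}$, where $d\ge256$. The inequalities of Paley–Zygmund, Markov and Chebyshev give, respectively,

$$\Pr\big[|z_j|\ge\tfrac14\big]\ge\tfrac3{16},\qquad\Pr\big[|z_j|>2\big]\le\tfrac1{48},\qquad\Pr\big[\rho<\tfrac12\big]\le\tfrac1{20}.$$

So the event above has probability more than $\frac1{10}$, and the main term has expectation at least $\frac1{340}$. Subtracting the error term leaves $\frac1{680}$. ∎

## B Missing Proofs for Section 6

*Proof of Lemma 6.1.* Draw the $w_i$ independently and uniformly. We show that all the required properties hold jointly with probability $1-o(1)$ as $d\to\infty$, uniformly in $k\le d^{1/4}$. Averaging then fixes the $w_i$.

By Hoeffding's inequality, $\Pr[|b_i^Tb_j|>\delta]\le2m^{-12.5}$ for $i\neq j$. Each of the standard Gaussians $z_i$ and $g_i$ exceeds $4\lambda$ in absolute value with probability at most $2m^{-8}$. Since $n=m^5$, a union bound handles both conditions.

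Conditioned on $\gamma$, each of $\frac1nX(y)$ and $\frac1nX(x-y)$ is an average of $n$ i.i.d. matrices. Unconditionally, a summand has expected squared Frobenius norm at most $m^2e^{2\lambda^2}=m^4$. So each average is within distance $1$ of its conditional mean, except with probability $m^4/n=1/m$.

**The noise part.** Since $\mathbf E[a_ia_i^T]=I$, the first mean is $\frac12e^{\lambda^2/2}I=\frac12\sqrt m\,I$. Hence $N(y)\le n\sqrt m$.

**The planted part.** Put $t=\lambda\gamma/\sqrt{kd}$. Its entries $t_{sj}$, for $s\in[k]$ and $j\in[d]$, are independent centered Gaussians of variance $(\log d)/d$. The second mean is $\frac12\mathbf E_w[e^{t^Tw}aa^T]$.

Under the distribution proportional to $e^{t^Tw}$, the signs are independent with means $\tanh t_{sj}$. The second moment matrix of $a$ dominates the outer product of its mean. So the second mean has spectral norm at least

$$\frac12\prod_{s=1}^k\Big(\prod_j\cosh t_{sj}\Big)\Big(\sum_j\tanh^2t_{sj}\Big).$$

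By the inequalities of Chebyshev and Markov, except with probability $5k\log^2d/d=o(1)$, every $s$ satisfies

$$\sum_jt_{sj}^2\ge\log d-1\qquad\text{and}\qquad\sum_jt_{sj}^4\le1.$$

Now use $\log\cosh t\ge t^2/2-t^4/12$ and $\tanh^2t\ge t^2-\frac23t^4$. For each $s$, the two factors are at least $\frac12\sqrt d$ and $\frac12\log d$. Therefore

$$\frac{N(x)}n\ge\frac12\sqrt m\Big(\frac14\log d\Big)^k-1\ge\frac14\sqrt m\Big(\frac14\log d\Big)^k.$$

Together with $N(y)\le n\sqrt m$, this proves the lemma. ∎
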